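# THE EXACT SAMPLE REQUIREMENT FOR LEARNING DAGS FROM FEW ROOT CAUSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly when minimizing the number of root causes recovers every directed acyclic graph (DAG) from data of a linear structural equation model (SEM). The existing guarantee for this $L^0$ problem requires exponentially many samples. We replace it by a necessary and sufficient condition on the locations of the root causes, which may be arbitrary. The condition also gives the exact number of adversarial samples that are tolerated, and no estimator exceeds this number by more than one. For random locations on $d$ nodes, with a growing expected number per sample, recovery begins with high probability at the very sample at which every node has been active three times and inactive $d$ times. We derive the sharp sample threshold for every sparsity level and every number of outliers. For sparse data without outliers, we reach it with at most $d^2$ linear programs.

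## 1 INTRODUCTION

Data on a DAG have few root causes if only few nodes inject a value and all other values are inherited along the edges. In the causal Fourier analysis of Seifert et al. (2022), this is sparsity of the spectrum. Anonymous (n.d., Theorem 3.2) and Misiakos et al. (2023) show that the true DAG minimizes the number of root causes once the sample size is exponential in the number of nodes. The problem is an instance of complete dictionary learning, where much smaller sufficient sample sizes are known (Spielman et al., 2012; Adamczak, 2016; Błasiok & Nelson, 2016; Cohen & Gillis, 2019).

We ask for the exact requirement. The closest work concerns matrices with generic nonzero entries, whose sparsest bases were related to bipartite matchings by Hoffman & McCormick (1984) and Brualdi et al. (1995). We build on that connection to characterize uniqueness and robustness. Our treatment of random locations is modeled on the theory of matchings in random graphs, where only the simplest obstructions matter (Erdős & Rényi, 1964; Bollobás & Thomason, 1985).

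**Contributions.** We prove the following.

- A necessary and sufficient recovery condition for arbitrary root cause locations and any number of outliers. It is checked by minimum cuts and is optimal among all estimators up to one outlier.
- For random locations, the exact sample at which recovery begins, and a formula for the success probability.
- A sharp threshold in the dimension, sparsity and number of outliers, with a matching lower bound for all estimators.
- A method based on linear programming that attains the outlier-free threshold when the root causes are sparse.

## 2 MOTIVATION

We identify a DAG on the nodes $[d]=\{1,\dots,d\}$, $d\ge2$, with its weighted adjacency matrix $A$. The weights are arbitrary real numbers.

**Linear SEM.** The rows of $X\in\mathbb R^{n\times d}$ are samples, generated from root causes $C$ by

$$X=XA+C,\qquad\text{that is,}\qquad X=C(I-A)^{-1}.\tag{1}$$

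This is the noise-free model in which Anonymous (n.d.) analyze the problem

$$\min_{B\in\mathbb R^{d\times d}}\|X-XB\|_0\quad\text{s.t.}\quad B\text{ is acyclic}.\tag{2}$$

**Root cause patterns.** Let $c_i$ be column $i$ of $C$, let $R_i$ be its support, and let $Z_i=[n]\setminus R_i$. We say that node $i$ *occurs* in the rows $R_i$. For $T\subseteq[d]$ put $N(T)=\bigcup_{i\in T}R_i$. The sets $R_i$ form the *pattern* of $C$. The values are *generic* if, given the pattern, the nonzero entries have a joint density.

In the *Bernoulli model* the entries are independent. Each is zero with probability $q=1-p\in(0,1)$ and is otherwise drawn from a fixed density on $[-1,1]$. Anonymous (n.d.) use the uniform density on $[0,1]$. We allow $p$ to depend on $d$, and "w.h.p." means with probability tending to one as $d\to\infty$.

**Outliers.** A *$t$-extension* of $X$ is obtained by inserting at most $t$ arbitrary rows at arbitrary positions. An estimator, meaning a Borel function of the data, *tolerates $t$ outliers* at $(A,C)$ if it returns $A$ on every $t$-extension of (1). For problem (2), we require that $A$ is the unique minimizer. We call $C$ *$t$-exact* if (2) tolerates $t$ outliers at $(A,C)$ for every DAG $A$. The case $t=0$ is the original recovery question.

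**Example.** Take two nodes without an edge and the samples $(1,0)$, $(0,1)$, $(1,a)$ with $a\neq0$. The true DAG needs four root causes. So does the DAG with an edge $1\to2$ of weight $a$, and breaking this tie takes a third occurrence of node 1. A second obstruction arises at a sink, whose $d-1$ incoming weights can typically cancel $d-1$ residuals. The true weights must cancel at least $d$ to win. We will see that for random patterns these two effects decide recovery.

## 3 OUR METHOD

**Theoretical guarantees.** For $j\notin T$ define $f(j,T)=|N(T)\setminus R_j|-|T|$. The *surplus* of a pattern is

$$g=\min\Big\{\min_i|R_i|,\ \min_{j\notin T,\ N(T)\cap R_j\ne\emptyset}f(j,T)\Big\}.\tag{3}$$

Our main result says that this integer governs (2). All proofs are in the appendix.

**Theorem 3.1.** *Fix any pattern, generic values and an integer $t\ge0$.*

*(a) Almost surely, $C$ is $t$-exact if and only if $g>t$.*

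*(b) The surplus can be computed with at most $d(d-1)$ minimum cuts.*

*(c) If $g\le t$, there is an order of the nodes with the following property. For every estimator and Lebesgue-almost every $A$ respecting that order, almost surely the estimator does not tolerate $t+1$ outliers at $(A,C)$.*

**Corollary 3.2.** *In the Bernoulli model, for $\delta\in(0,1)$, $C$ is $t$-exact with probability at least $1-\delta$ if*

$$n\ge\frac{5d}{q}+\frac{4\big(t+\ln(8d^2/\delta)\big)}{pq}.\tag{4}$$

Now let the samples arrive one at a time. The next theorem locates the transition to a single sample.

**Theorem 3.3.** *Consider the Bernoulli model with any $p=p(d)$.*

*(a) W.h.p., simultaneously for all $n$ and $t$, the first $n$ rows are $t$-exact if and only if*

- *(L1) $|R_i|\ge t+1$ for all $i$,*
- *(L2) $|R_i\setminus R_j|\ge t+2$ for all $i\ne j$ with $R_i\cap R_j\ne\emptyset$,*
- *(L3) $|N([d])\setminus R_j|\ge d+t$ for all $j$.*

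*(b) Suppose $pd\to\infty$. Let $\tau$ be the first $n$ with $3\le|R_j|\le n-d$ for all $j$. W.h.p., the first $n$ rows are $0$-exact precisely for $n\ge\tau$. In particular, uniformly in $n$,*

$$\mathbb P(C\text{ is }0\text{-exact})=\mathbb P\big(3\le\mathrm{Bin}(n,p)\le n-d\big)^d+o(1).\tag{5}$$

Neither a particular DAG nor a different estimator allows a constant-factor saving. Let $H(x)=x-t-t\ln(x/t)$, with $H(x)=x$ for $t=0$. Let $\lambda>t$ solve $H(\lambda)=\ln d$, and put

$$n^*=\max\Big\{\frac{d+t}{1-p},\ \frac{\lambda}{p(1-p)}\Big\}.\tag{6}$$

**Theorem 3.4.** *Consider the Bernoulli model with any $p=p(d)$ and $t=t(d)$, and fix $\varepsilon\in(0,1)$.*

*(a) If $n\ge(1+\varepsilon)n^*$, then w.h.p. $C$ is $t$-exact.*

*(b) If $n\le(1-\varepsilon)n^*$, then for every DAG $A$, problem (2) tolerates $t$ outliers with probability $o(1)$. The same bound holds for every estimator and almost every strictly upper triangular $A$.*

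**Certified peeling.** To solve (2) without a combinatorial search, we order the nodes one at a time, as in DirectLiNGAM (Shimizu et al., 2011), and regress by $L^1$ decoding (Candès & Tao, 2005). Call $y\in\mathbb R^n$ *certified* if the rows of $X$ on which $y$ vanishes have rank $d-1$, and keep this rank when any one of them is deleted. Start with $F=\emptyset$ and repeat $d$ times:

1. For each $k\notin F$, find a vector $b_k$ supported on $F$ that minimizes $\|X(e_k-b_k)\|_1$.
2. Choose $k$ such that $X(e_k-b_k)$ is certified, or report failure if there is none. Output $b_k$ as column $k$ and add $k$ to $F$.

This takes at most $d^2$ linear programs and $d^2(n+1)$ rank computations, which we assume are carried out exactly.

**Theorem 3.5.** *In the Bernoulli model, let $p\to0$ and $n\ge(1+\varepsilon)\max\{d,(\ln d)/p\}$ for a fixed $\varepsilon\in(0,1)$. W.h.p., for all DAGs $A$ simultaneously, certified peeling applied to (1) returns $A$.*

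## 4 EVALUATION OF THE BOUNDS

Table 1 compares our results with earlier ones, all of which concern data without outliers. The dictionary learning results allow any invertible mixing matrix and use their own notions of a sparse factorization.

Table 1: Sample requirements. Here $c$ denotes a small constant.

| Result | Root causes | Samples |
|---|---|---|
| Anonymous (n.d.); Misiakos et al. (2023) | Bernoulli | exponentially many suffice |
| Spielman et al. (2012), uniqueness | $1/d\le p\le c$ | $O(d\log d)$ suffice |
| Adamczak (2016); Błasiok & Nelson (2016), linear programs | $2/d\le p\le c/\sqrt d$ | $O(d\log d)$ suffice |
| Cohen & Gillis (2019), uniqueness | at most $k$ per sample, well spread | $O(d^3/(d-k)^2)$ suffice |
| Theorem 3.1 | any pattern | if and only if $g>t$ |
| Theorem 3.3 | $pd\to\infty$ | exactly $\tau$ |
| Theorem 3.5, linear programs | $p\to0$ | $(1+\varepsilon)\max\{d,(\ln d)/p\}$, optimal |

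For $d=40$ and $p=0.3$, the default setting of Anonymous (n.d.), their proof needs more than $2^{3d-2}d(d-1)>10^{38}$ samples. By (4), 523 samples give success probability 0.95. When $t/d\to\infty$, the threshold (6) says that (2) tolerates asymptotically $p(1-p)$ outliers per clean sample, which is the most possible.

## 5 CONCLUSION

Recovery of all DAGs from few root causes is decided by one computable integer, the surplus of the pattern. For random patterns this reduces to three counts, which identify the sample at which recovery begins and show that $L^0$ minimization attains the optimal threshold. Like the guarantee it improves, our analysis assumes that the clean samples are noise-free. We leave open whether an efficient method reaches the threshold for constant $p$ or in the presence of outliers.

## REFERENCES

R. Adamczak. A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries. arXiv:1601.02049, 2016.

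Anonymous. Learning gene regulatory networks under few root causes assumption. Manuscript, n.d.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*, 2008.

J. Błasiok and J. Nelson. An improved analysis of the ER-SpUD dictionary learning algorithm. arXiv:1602.05719, 2016.

B. Bollobás and A. Thomason. Random graphs of small order. *Annals of Discrete Mathematics*, 28, 1985.

R. Brualdi, S. Friedland, and A. Pothen. The sparse basis problem and multilinear algebra. *SIAM J. Matrix Anal. Appl.*, 16, 1995.

E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 51, 2005.

J. Cohen and N. Gillis. Identifiability of complete dictionary learning. *SIAM J. Math. Data Sci.*, 1, 2019.

P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1964.

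A. Hoffman and S. T. McCormick. A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*, 1984.

P. Misiakos, C. Wendler, and M. Püschel. Learning DAGs from data with few root causes. arXiv:2305.15936, 2023.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 9, 2000.

B. Seifert, C. Wendler, and M. Püschel. Causal Fourier analysis on directed acyclic graphs and posets. arXiv:2209.07970, 2022.

S. Shimizu et al. DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.

D. Spielman, H. Wang, and J. Wright. Exact recovery of sparsely-used dictionaries. *COLT*, 2012.

## A GLOBAL MINIMIZER

We first reduce (2) to a statement about single columns, as is customary in dictionary learning (Spielman et al., 2012).

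**Definition A.1.** The *margin* of $C$ is

$$\gamma=\min\{\|Cm\|_0-|R_j|:\ j\in[d],\ m\in\mathbb R^d,\ m_j=1,\ m\ne e_j\}.$$

**Lemma A.2.** *$C$ is $t$-exact if and only if $\gamma>t$. Moreover, if $\|Cm\|_0\le|R_j|+t$ for some $m\ne e_j$ with $m_j=1$, then (2) fails to tolerate $t$ outliers for every DAG with sink $j$.*

*Proof.* Let $\gamma>t$. Take a $t$-extension $\tilde X$ and put $\tilde C=\tilde X(I-A)$, which is a $t$-extension of $C$. For acyclic $B$, the residual is $\tilde CM$ with $M=(I-A)^{-1}(I-B)$. Since $\det M\ne0$, there is a permutation $\pi$ with $M_{\pi(k),k}\ne0$ for all $k$.

If column $k$ of $M$ is a multiple of $e_{\pi(k)}$, then $\|\tilde CMe_k\|_0=\|\tilde c_{\pi(k)}\|_0$. Otherwise

$$\|\tilde CMe_k\|_0\ge\|CMe_k\|_0>|R_{\pi(k)}|+t\ge\|\tilde c_{\pi(k)}\|_0.$$

So $B$ is strictly worse than $A$ unless all columns are of the first kind. In that case

$$1=(I-B)_{kk}=(I-A)_{k,\pi(k)}M_{\pi(k),k},$$

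so $A$ has the edge $k\to\pi(k)$ whenever $\pi(k)\ne k$. Acyclicity forces $\pi=\mathrm{id}$. Hence $M=I$ and $B=A$.

Conversely, let $m$ be as stated and let $j$ be a sink of $A$. Define $I-B$ by replacing column $j$ of $I-A$ with $(I-A)m$. Row $j$ of $B$ is still zero, so $B$ is acyclic, and $B\ne A$. Choose a row vector $w$ with $wm=0$ and $w_j\ne0$, and insert $t$ copies of $w(I-A)^{-1}$. The objective of $B$ minus that of $A$ is then $\|Cm\|_0-|R_j|-t\le0$. □

The next lemma is a form of the matching property of generic matrices used by Hoffman & McCormick (1984). We include a proof.

**Lemma A.3.** *For generic values, almost surely, every $m\ne0$ has the following property. If $S$ is its support, then $Cm$ vanishes on at most $|S|-1$ rows of $N(S)$.*

*Proof.* Fix $S$ and $W\subseteq N(S)$ with $|W|=|S|$. For each $r\in W$ choose a node $i(r)\in S$ occurring in row $r$. Suppose $m$ has support $S$, is scaled so that its first nonzero entry is 1, and satisfies $(Cm)_W=0$. Then

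$$C_{r,i(r)}=-\sum_{k\ne i(r)}C_{rk}\,m_k/m_{i(r)}\qquad(r\in W).$$

Thus $|S|$ nonzero entries of $C$ are smooth functions of the other entries and of $|S|-1$ parameters. If $C$ has $\omega$ nonzero entries, they lie in the smooth image of an open subset of $\mathbb R^{\omega-1}$, which is a null set. There are finitely many pairs $(S,W)$. □

Call distinct nodes $i,j$ *adjacent* if $R_i\cap R_j\ne\emptyset$. Connectivity below refers to this relation.

**Proposition A.4.** *If the conclusion of Lemma A.3 holds, the following are equivalent:*

1. *$\gamma>t$.*
2. *$g>t$.*
3. *All $|R_i|>t$, and $f(j,T)>t$ whenever $T\ne\emptyset$ and $T\cup\{j\}$ is connected.*

*Proof.* $1\Rightarrow2$. The choice $m=e_j+e_i$ gives $|R_i|\ge\gamma$. Now let $r\in N(T)\cap R_j$. The submatrix with rows $N(T)\setminus R_j$ and columns $T$ has rank $|T|$, since a nonzero kernel vector $u$ would give $\|C(e_j+u)\|_0\le|R_j|$.

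Row $r$ is nonzero on $T$, so $|T|-1$ rows of this submatrix complete it to a basis of $\mathbb R^T$. Hence there is a vector $u$ supported on $T$ such that $C(e_j+u)$ vanishes on these $|T|$ rows. As $C_{rj}\ne0$, we have $u\ne0$. Therefore $\gamma\le f(j,T)$.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let $m_j=1$ and $m\ne e_j$. The connected components of the support of $m$ occupy disjoint rows. By Lemma A.3, a component $S$ contributes to $\|Cm\|_0$ at least

$$|N(S)|-|S|+1=|R_k|+f(k,S\setminus\{k\}),\qquad k\in S,\tag{7}$$

where $f(k,\emptyset)=0$. If the component of $j$ is not $\{j\}$, it contributes more than $|R_j|+t$. Otherwise it contributes $|R_j|$, and another component contributes more than $t$. □

**Proposition A.5.** *Suppose $f(j,T)<t$ for some nonempty $T\not\ni j$. Then (2) fails to tolerate $t$ outliers for every DAG with sink $j$. For generic values and any order ending in $j$, every estimator almost surely fails to tolerate $t$ outliers, for almost every $A$ respecting the order.*

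*Proof.* The set $N(T)\setminus R_j$ has at most $|T|-1+t$ rows. Choose $u\ne0$ supported on $T$ such that $Cu$ vanishes on $|T|-1$ of them, or on all if there are fewer. Then $Cu$ has at most $t$ nonzero entries in $Z_j$. Lemma A.2 with $m=e_j+u$ gives the first claim.

For the second, fix all columns of $A$ and $C$ except column $j$. This fixes the other columns of $X$, a choice of $u$, and $v=(I-A)u$. We have $v\ne0$, $v_j=0$ and $Xv=Cu$. Write $a=Ae_j$ and consider the line of parameters

$$\big(a+xv,\ (c_j-xCu)_{R_j}\big)\in\mathbb R^{d-1}\times\mathbb R^{R_j},\qquad x\in\mathbb R.$$

Along it, column $j$ of the data is unchanged on $R_j$ and changes by $xCu$ on $Z_j$. Any two of the resulting data matrices differ in at most $t$ rows. They therefore have a common $t$-extension, which lists both versions of each such row. Their DAGs differ, so the estimator tolerates $t$ outliers at no more than one point of the line.

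The set of parameters at which it does so is Lebesgue measurable, because its complement is a finite union of projections of Borel sets. Fubini's theorem, applied along these lines and then over the fixed columns, shows that this set is null. □

*Proof of Theorem 3.1.* Part (a) follows from Lemmas A.2 and A.3 and Proposition A.4.

For (b), fix adjacent nodes $i,j$ and build a network. Join a source to each $k\ne j$ with capacity 1, or $\infty$ if $k=i$. Join $k$ to the rows $R_k\setminus R_j$ with capacity $\infty$, and each row to a terminal with capacity 1. The cheapest cut with node set $T\ni i$ on the source side has value $d-1+f(j,T)$. Minimizing over $(i,j)$ gives the second term of (3).

For (c), $g\le t$ implies $f(j,T)\le t$ for some $j$ and nonempty $T$, where we take $T=\{i\}$ if $|R_i|\le t$. Apply Proposition A.5 with $t+1$. □

From here on we use Chernoff bounds. In particular, a binomial variable $Y$ with mean $\nu$ satisfies

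$$\mathbb P(Y\le x)\le2^xe^{-\nu/2},\qquad\mathbb P(Y\ge x)\le(e\nu/x)^x.\tag{8}$$

*Proof of Corollary 3.2.* For $|T|=s$, the count $|N(T)\setminus R_j|$ is binomial with mean $nq(1-q^s)\ge nq\min\{1,ps\}/2$. By (8),

$$\mathbb P(g\le t)\le d\sum_{s\ge1}\binom ds2^{s+t}\big(e^{-nq/4}+e^{-npqs/4}\big)\le d2^t\big(3^de^{-nq/4}+e^y-1\big),$$

where $y=2de^{-npq/4}$. Under (4), the first term contributes at most $\delta/2$, and $y\le e^{-t}\delta/(4d)$. Since $e^y-1\le2y$, the claim follows. □

## B THE CRITICAL SAMPLE

"At time $n$" refers to the first $n$ rows. A row *avoids* a set of nodes if none of them occurs in it. Put

$$n^\circ=\max\{d,(\ln d)/p\}/q,\qquad n_0=\lceil0.9\,n^\circ\rceil.$$

Then $n_0\ge0.9d$ and $n_0p\ge0.9\ln d$.

*Remark B.1.* If $p=O((\ln d)/d)$ and $np=O(\ln d)$, then w.h.p. no two nodes share three of the first $n$ rows, since $d^2(np^2)^3\to0$.

**Lemma B.2.** *W.h.p., at all times $n\le n_0$, some $R_i$ is empty or $|Z_d|\le d-2$.*

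*Proof.* It suffices to consider $n=n_0$. If $pd\ge\ln d$, then $|Z_d|$ is binomial with mean at most $0.9d+1$. Otherwise the columns are independently empty with probability $q^{n_0}=d^{-0.9+o(1)}$. □

**Definition B.3.** Let $j\notin T$, $s=|T|\ge2$, $S=T\cup\{j\}$ and $U=[d]\setminus S$. The pair $(j,T)$ is *bad* if $S$ is connected and

- (B1) at least $|U|+1$ nonzero rows avoid $S$,
- (B2) $|N(T)\setminus(R_i\cup R_j)|\le s-2$ for all $i\in T$.

This definition does not involve $t$, which lets us treat all numbers of outliers at once.

**Proposition B.4.** *W.h.p., there is no bad pair at any time $n\ge n_0$.*

*Proof.* Fix $\theta\in(0,1/2)$ with $(900e\theta)^{1/100}\le1/3$. The count in (B2) is nondecreasing in $n$ and is binomial with mean $nq^2(1-q^{s-1})$.

*Large sets: $q^{s-1}\le\theta$.* At time $n_1=\lceil8d/q^2\rceil$ this mean is at least $4d$. By (8), some large pair satisfies (B2) at that time with probability at most $d4^de^{-2d}=o(1)$. So we may assume $n<n_1$.

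The expected number of rows avoiding $S$ at time $n_1$ is at most $9\theta d$. By (8), the number reaches $d/100$ with probability at most $3^{-d}$. Thus w.h.p. it is below $d/100$ for all large pairs. For a bad pair, (B1) then gives $|U|<d/100$, and (B2) shows that at most $1.01d$ rows avoid $\{i,j\}$ for $i\in T$.

At time $n_2=\lceil1.02d/q^2\rceil$, w.h.p. every pair of nodes is avoided by more than $1.01d$ rows. Only the times $n_0\le n<n_2$ remain. If there are any, then $pd\ge(0.9/1.02)q^2\ln d$. Hence $pd\ge0.8\ln d$ for large $d$, as one sees by separating the cases $p\le0.01$ and $p>0.01$.

By (B1), there is a minimal set $U'\subseteq U$ containing the supports of at least $|U'|+1$ nonzero rows at time $n_2$. Put $k=|U'|\ge1$ and choose $k+1$ such rows. By minimality, every node of $U'$ occurs in at least two of them. With $y=n_2q^{0.99d}\le2de^{-0.98pd}$, such a configuration exists with probability at most

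$$\sum_{1\le k<d/100}\binom dk\binom{n_2}{k+1}\binom{k+1}2^kp^{2k}q^{(d-k)(k+1)}\le ey\sum_{k\ge1}(4dp^2y)^k.$$

For large $d$ we have $y\le d^{0.3}$ and $dp^2y\le d^{-0.7}$, so this is $o(1)$.

*Small sets: $q^{s-1}>\theta$.* Here $q^s\ge\theta^2$, and

$$q^2(1-q^{s-1})\ge(s-1)pq^s\ge\theta^2ps/2.$$

At time $n_3=\lceil12\theta^{-2}(\ln d)/p\rceil$, some small pair therefore satisfies (B2) with probability at most $\sum_{s\ge2}d^{s+1}2^sd^{-3s}=o(1)$. Only the times $n_0\le n<n_3$ remain. If there are any, then $p=O((\ln d)/d)$, and Remark B.1 applies at time $n_3$.

Let $(j,T)$ be bad at such a time, and put $W=N(T)$ and $w=|W|$. Applying (B2) to two nodes of $T$, which share at most two rows, gives $|W\setminus R_j|\le2s-2$. Also $|W\cap R_j|\le2s$. Hence $w\le4s$.

The bipartite occurrence graph on $S\cup W$ is connected, so it has at least $s+w$ edges. Moreover, $W\subseteq[n_3]$, and all rows of $[n_0]\setminus W$ avoid $T$. For a given $s$, the probability of such a configuration is at most

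$$d\binom ds\sum_{w\le4s}\frac{n_3^w}{w!}\binom{w(s+1)}{s+w}p^{s+w}q^{s(n_0-w)}.$$

We bound $\binom ds\le(ed/s)^s$, $\binom{w(s+1)}{s+w}\le(2es)^{s+w}$, $q^{-sw}\le\theta^{-8s}$ and $\sum_ws^w/w!\le e^s$. The expression is then at most

$$d\,\big(2e^3dp\,(2en_3p)^4\,\theta^{-8}d^{-0.9}\big)^s\le d^{1-0.8s}$$

for large $d$. The sum over $s\ge2$ is $o(1)$. □

*Proof of Theorem 3.3(a).* Almost surely, Lemma A.3 holds at all times. For $n\le n_0$, Lemma B.2 violates (L1) or (L3). It also rules out $0$-exactness by Proposition A.5. So let $n\ge n_0$.

Suppose $g>t$. Then (L1) and (L2) follow from (3). So does (L3) if $j$ has a neighbor, by taking $T=[d]\setminus\{j\}$. If $j$ is isolated, (7) gives $|N(S)|\ge|S|+t$ for each other component $S$. This is strict if $|S|\ge2$ or some node of $S$ occurs at least $t+2$ times. For $d\ge3$, summing gives (L3) unless $t=0$ and all nodes other than $j$ occur exactly once. W.h.p. this exception never arises, since nodes 1 and 2 each occur at least twice by time $n_0$.

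Conversely, suppose (L1)–(L3) hold and $g\le t$. Proposition A.4 gives a nonempty $T$ with $T\cup\{j\}$ connected and $|N(T)\setminus R_j|\le s+t$, where $s=|T|$. Each $i\in T$ has a neighbor, so (L2) gives $|R_i\setminus R_j|\ge t+2$, whether or not $i$ is adjacent to $j$. Subtracting yields (B2), and in particular $s\ge2$. By (L3), at least $d-s=|U|+1$ nonzero rows avoid $T\cup\{j\}$. So $(j,T)$ is bad, which Proposition B.4 excludes. □

*Proof of Theorem 3.3(b).* Take $t=0$. For $n\le n_0$, Lemma B.2 gives both failure and $n<\tau$. By Corollary 3.2 with $t=2$ and $\delta=1/d$, w.h.p. $g\ge3$ at time $n_4=\lceil20n^\circ\rceil$. From then on all $|R_i\setminus R_j|\ge3$ and (L3) holds, so we have both success and $n\ge\tau$.

Let $\tau'$ be the first time at which all $|R_i|\ge3$. It remains to prove three claims, each w.h.p. for all $n\in[n_0,n_4]$.

*If $n<\tau'$, then (L1) or (L2) fails.* Let $i^*$ be the smallest node whose third occurrence is at time $\tau'$. Given column $i$, the event $i^*=i$ is increasing in the occurrence indicators of the other columns. By Harris' inequality, $i^*$ is alone in its first row with probability at most $q^{d-1}=o(1)$. If it is not alone, then before $\tau'$ either $R_{i^*}$ is empty or $|R_{i^*}\setminus R_j|\le1$ for a neighbor $j$.

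*If $n\ge\tau'$, then (L1) and (L2) hold.* For $pd\ge5\ln d$, (8) shows that w.h.p. all $|R_i\setminus R_j|\ge2$ at time $n_0$. For $pd<5\ln d$, Remark B.1 applies at time $n_4$. A violation then requires a node with exactly three rows, two of them shared with one other node. This happens at some time in $[n_0,n_4]$ with probability at most $d^2n_4^3p^5q^{n_0-3}=o(1)$.

*If $n\ge\tau'$, then (L3) holds exactly when all $|Z_j|\ge d$.* Condition (L3) implies the latter, and the two agree while no zero row has appeared. If $pd\ge5\ln d$, the expected number of zero rows at time $n_4$ is $O(dq^{d-1})=o(1)$.

So let $pd<5\ln d$, and put $n_5=\lfloor(\ln d+\ln\ln d)/p\rfloor$ and $n_6=\lceil d+d/\ln d\rceil$. W.h.p. $\tau'>n_5$, because $d\,\mathbb P(\mathrm{Bin}(n_5,p)=2)\to\infty$. Also, w.h.p. all $|R_j|=O(\ln d)$ at time $3d$. There are two cases.

- If $pd<\frac13\ln d$, then $n_5\ge3d$. Since $pd\to\infty$, w.h.p. only $o(d)$ of the first $3d$ rows are zero. So (L3) holds before $\tau'$.
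- Otherwise the expected number of zero rows at time $n_6$ is $O(d^{2/3})$, so w.h.p. (L3) holds from $n_6$ on. This suffices if $n_6\le n_5$. If $n_6>n_5$, then $pd\ge\ln d+\ln\ln d-O(1)$, and w.h.p. there is no zero row up to $n_6$.

Finally, the conditions defining $\tau$ persist in time and the columns are independent. This gives (5). □

## C SAMPLE THRESHOLD

Put $\mu=npq$ and note that $\lambda-t\ge\ln d$. Let $K$ be a sufficiently large constant depending on $\varepsilon$.

*Proof of Theorem 3.4(a).* We verify (L1)–(L3). The count in (L3) is binomial with mean $nq(1-q^{d-1})$. If $q^{d-1}\le\varepsilon/4$, the mean is at least $(1+\varepsilon/2)(d+t)$. Otherwise $1-q^{d-1}\ge(d-1)p\varepsilon/4$, and the mean is at least $\varepsilon(d-1)\lambda/4\ge2(d+t)$ for large $d$. A Chernoff bound and a union bound give (L3).

For (L1) and (L2) we show that all $|R_i\setminus R_j|\ge t+2$. These counts have mean $\mu\ge(1+\varepsilon)\lambda$. If $\mu\ge K\ln d$, each inequality fails with probability at most $d^{-3}$.

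Otherwise $p\le\mu/d=O((\ln d)/d)$, and by Remark B.1 it suffices that all $|R_i|\ge t+4$. Put $z=\max\{t/\lambda,\varepsilon/4\}$. Then

$$\mu(1-z)\ge(1+\varepsilon/2)(\lambda-t),\qquad t\ln(1/z)\le\lambda-t-\ln d.$$

Markov's inequality for $z^{|R_i|}$ gives

$$\mathbb P(|R_i|\le t+3)\le z^{-t-3}e^{-\mu(1-z)}\le(4/\varepsilon)^3d^{-1-\varepsilon/2}.$$

A union bound over $i$ completes the proof. □

*Proof of Theorem 3.4(b).* Fix a sink $j$ of $A$, taking $j=d$ for the claim on estimators. By Proposition A.5, it suffices to find w.h.p. a nonempty $T$ with $f(j,T)<t$.

If $nq\le(1-\varepsilon)(d+t)$, then w.h.p. $|Z_j|\le d+t-2$, and $T=[d]\setminus\{j\}$ works. Otherwise $\mu\le(1-\varepsilon)\lambda$ and $nq>(1-\varepsilon)d$. We then look for $T=\{i\}$ with $|R_i\setminus R_j|\le t$.

If $t\ge K\ln d$, then $\lambda\le(1+\varepsilon)t$. So $\mu\le(1-\varepsilon^2)t$, and any fixed $i\ne j$ works w.h.p.

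If $t<K\ln d$, then $\lambda=O(\ln d)$ and $p=O((\ln d)/d)$. For large $d$, the mean $\nu=np$ of $|R_i|$ is at most $(1-\varepsilon/2)\lambda$. When $\nu\le t$, Markov's inequality gives $\mathbb P(|R_i|\le t)\ge1/(t+1)$. When $\nu>t$, convexity of $H$ and $H(t)=0$ give $H(\nu)\le(1-\varepsilon/2)\ln d$. By Stirling's formula,

$$\mathbb P(|R_i|=t)=(1+o(1))\frac{e^{-\nu}\nu^t}{t!}\ge e^{-H(\nu)}d^{-o(1)}\ge d^{-1+\varepsilon/2-o(1)}.$$

In both cases, w.h.p. one of the $d-1$ independent columns $i\ne j$ has $|R_i|\le t$. □

## D RECOVERY BY LINEAR PROGRAMS

Assume the hypotheses of Theorem 3.5. In this appendix $\mu=np\ge(1+\varepsilon)\ln d$, and constants do not depend on $d$, $n$ or $p$. The main step is the following null space property.

**Proposition D.1.** *W.h.p., $\|(Cu)_{R_j}\|_1<\|(Cu)_{Z_j}\|_1$ for all $j$ and all $u\ne0$ with $u_j=0$.*

Let $\xi$ be a row of $C$ and let $\sigma^2=\operatorname{Var}\xi_1=\Theta(p)$. Define two norms by

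$$\|b\|_\Sigma^2=\mathbb E(\xi b)^2=\sigma^2\|b\|_2^2+\Big(\mathbb E\xi_1\sum_ib_i\Big)^2,\qquad\|u\|_*=\min_{u=a+b}\big(p\|a\|_1+\|b\|_\Sigma\big).$$

If $\|u\|_*=1$, the $k$ largest absolute entries of $u$ sum to at most $1/p+\sqrt k/\sigma$. So the $k$-th largest is at most

$$\frac1{pk}+\frac1{\sigma\sqrt k}.\tag{9}$$

**Lemma D.2.** *For each $\zeta>0$ there is a constant $L\ge1$ such that, with probability at least $1-\zeta-o(1)$,*

$$\|Cu\|_1\le Ln\|u\|_*\quad\text{for all }u,\tag{10}$$

*and $\|(Cu)_{R_j}\|_1\le o(n)\|u\|_*$ uniformly over $j$ and $u$ with $u_j=0$.*

*Proof.* By (8), w.h.p. all $|R_i|\le6\mu$, and $|R_i\cap R_j|\le\rho\mu$ for all $i\neq j$, where $\rho=(\ln(1/p))^{-1/2}\to0$.

We use the theorem of Seginer (2000). For a rectangular matrix with i.i.d. centered entries, it bounds the expected operator norm by a universal constant times the expected largest Euclidean norm of a row or column. For $C-\mathbb EC$, this largest norm is at most $\sqrt D+\sqrt\mu$, where $D$ is the largest number of nonzero entries in a row or column of $C$. Since

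$$\mathbb Ee^D\le1+n(e^{2dp}-1)+de^{2\mu}\le1+d(2\mu+1)e^{2\mu},$$

we have $\mathbb ED=O(\mu)$. By Markov's inequality, $\|C-\mathbb EC\|=O(\sqrt\mu)$ with probability at least $1-\zeta$. On this event $\|Cb\|_2=O(\sqrt n)\|b\|_\Sigma$ for all $b$.

Let $u=a+b$ attain $\|u\|_*$. Then $\|Cu\|_1\le6\mu\|a\|_1+\sqrt n\|Cb\|_2$, which gives (10). If $u_j=0$, then $|a_j|=|b_j|\le\|b\|_\Sigma/\sigma$, and

$$\|(Cu)_{R_j}\|_1\le\rho\mu\|a\|_1+6\mu|a_j|+\sqrt{6\mu}\,\|Cb\|_2=O(\rho+\sqrt p)\,n\|u\|_*.\qquad\square$$

**Lemma D.3.** *For each $L\ge1$ there is a constant $\kappa>0$ such that, w.h.p., (10) implies $\|Cu\|_1\ge\kappa n\|u\|_*$ for all $u$.*

*Proof.* We split the unit sphere by distance to sparse vectors, following Rudelson & Vershynin (2008). The first part uses the expansion argument of Berinde et al. (2008). All distances and nets refer to $\|\cdot\|_*$.

*Nearly sparse vectors.* Let $v$ have the law of a nonzero entry. Choose $h\ge1$ with $\mathbb Ee^{-h|v|}\le\varepsilon/8$, and put $\kappa_1=\varepsilon/(8h)$. Then

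$$\mathbb P(\|c_i\|_1\le\kappa_1\mu)\le e^{h\kappa_1\mu-(1-\varepsilon/8)\mu}\le d^{-1-\varepsilon/2},$$

so w.h.p. all $\|c_i\|_1>\kappa_1\mu$.

Put $\eta=e^{-12/\kappa_1}$. For $|S|=s\le\eta/p$, the excess $\sum_{i\in S}|R_i|-|N(S)|$ is a sum of $n$ independent copies of $(Y-1)_+$ with $Y\sim\mathrm{Bin}(s,p)$. From $\mathbb P(Y=k)\le(sp)^k/k!$ we get $\mathbb E(sp)^{-(Y-1)_+}\le e^{sp}$. The excess therefore reaches $\kappa_1\mu s/4$ with probability at most $e^{\mu s}\eta^{\kappa_1\mu s/4}\le d^{-2s}$. W.h.p. this happens for no such nonempty $S$.

Let $u$ have at most $\eta/p$ nonzero entries, ordered by decreasing magnitude. Let $k_i$ count the rows of $R_i$ in which an earlier node of this list occurs. The partial sums of the $k_i$ are excesses, so summation by parts gives $\sum_ik_i|u_i|\le\kappa_1\mu\|u\|_1/4$. Applying the triangle inequality in each row,

$$\|Cu\|_1\ge\sum_i|u_i|\big(\|c_i\|_1-2k_i\big)\ge\kappa_1\mu\|u\|_1/2\ge\kappa_1n\|u\|_*/2.$$

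By (10), every unit vector $u$ within $\delta_1=\kappa_1/(8L)$ of such a sparse vector has $\|Cu\|_1\ge\kappa_1n/4$. Let $\mathcal U$ be the set of remaining unit vectors.

*Intermediate vectors.* For $u\in\mathcal U$, let $a$ keep its $\lfloor\eta/p\rfloor$ largest entries in magnitude, and put $b=u-a$. Then $\|b\|_\Sigma>\delta_1$, and $\|b\|_\infty=O(1)$ by (9). Hence

$$\mathbb E(\xi b)^4=O\big(\|b\|_\Sigma^4+\|b\|_\infty^2\|b\|_\Sigma^2\big)=O(\|b\|_\Sigma^4).$$

By the Paley–Zygmund inequality, $|\xi b|\ge\delta_1/2$ with probability bounded away from zero. Independently, $\xi a=0$ with probability at least $1-\eta$. A Chernoff bound gives a constant $\kappa_2\in(0,1)$ such that

$$\mathbb P(\|Cu\|_1\le\kappa_2n)\le e^{-\kappa_2n}\qquad\text{for each }u\in\mathcal U.$$

Put $\delta_2=\kappa_2/(8L)$. Let $\mathcal U_1$ consist of the vectors in $\mathcal U$ within $\delta_2$ of a space $\mathbb R^S+\mathbb R\mathbf1$ with $|S|\le\beta n$. By the volume bound, $\mathcal U_1$ contains a $4\delta_2$-net of size at most $(e/\beta)^{\beta n}(5/\delta_2)^{\beta n+1}$. For a small constant $\beta>0$ and large $n$, this is at most $e^{\kappa_2n/2}$. A union bound and (10) give $\|Cu\|_1\ge\kappa_2n/2$ on $\mathcal U_1$.

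*Spread vectors.* For $u\in\mathcal U\setminus\mathcal U_1$, let $a$ keep its $\lfloor\beta n\rfloor$ largest entries in magnitude. Put $b=u-a$, and let $\bar b$ be the average entry of $b$. Then

$$\sigma\|b\|_2\ge\|b-\bar b\mathbf1\|_\Sigma\ge\|u-a-\bar b\mathbf1\|_*>\delta_2,$$

while $\|b\|_\infty=O(\mu^{-1/2})=o(1)$ by (9). Condition on $\xi a$ and apply the Berry–Esseen theorem to $\xi b$. For fixed $x\in(0,\delta_2)$ and large $d$, this gives $\mathbb P(|\xi u|\le x)\le x/\delta_2$, uniformly in $u$.

Put $\alpha=\varepsilon/4$. If $\|Cu\|_1\le\alpha xn$, then at least $(1-\alpha)n$ entries of $Cu$ have magnitude at most $x$. The set $\mathcal U\setminus\mathcal U_1$ contains a net of radius $\alpha x/(2L)$ and size at most $(6L/(\alpha x))^d$. Some point of this net has $\|Cu\|_1\le\alpha xn$ with probability at most

$$2^n\Big(\frac x{\delta_2}\Big)^{(1-\alpha)n}\Big(\frac{6L}{\alpha x}\Big)^{n/(1+\varepsilon)}.$$

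Since $1-\alpha>1/(1+\varepsilon)$, this is $o(1)$ for a small constant $x$. By (10), $\|Cu\|_1\ge\alpha xn/2$ on $\mathcal U\setminus\mathcal U_1$. □

*Proof of Proposition D.1.* By the two lemmas, with probability at least $1-\zeta-o(1)$ we have $\|(Cu)_{R_j}\|_1<\frac12\|Cu\|_1$ for all admissible $j$ and $u$. Since $\zeta$ is arbitrary, the claim follows. □

**Lemma D.4.** *Suppose $\gamma\ge2$ and the conclusion of Lemma A.3 holds. For $m\ne0$, the vector $Cm$ is certified if and only if $m$ has exactly one nonzero entry.*

*Proof.* Corresponding row subsets of $X$ and $C$ have equal rank. The rows $Z_j$ of $C$ have rank at most $d-1$. Suppose the rank is smaller after deleting at most one row. Then some $u\ne0$ with $u_j=0$ has $\|(Cu)_{Z_j}\|_0\le1$, and $e_j+u$ shows $\gamma\le1$. So $c_j$ and its nonzero multiples are certified.

Now let $m$ have support $S$ with $|S|\ge2$. The rows outside $N(S)$ have rank at most $d-|S|$, and $Cm$ vanishes on at most $|S|-1$ further rows. Deleting one of these, if there is any, leaves rank at most $d-2$. □

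*Proof of Theorem 3.5.* For $t=1$ we have $\lambda\sim\ln d$, so Theorem 3.4(a) and Lemma A.2 give $\gamma\ge2$ w.h.p. Assume this, together with the conclusions of Lemma A.3 and Proposition D.1. These events depend only on $C$.

We show by induction that $F$ contains the parents of its members and that all output columns are correct. For $k\notin F$, the residual is $Cm$ with $m=(I-A)^{-1}(e_k-b_k)$. As $F$ is closed under taking ancestors, $(I-A)^{-1}b_k$ is supported on $F$, and so $m_k=1$. If the residual is certified, Lemma D.4 gives $m=e_k$. This means $b_k=Ae_k$, so the column is correct and the parents of $k$ lie in $F$.

It remains to show that a certified residual exists. Some $k\notin F$ has all its parents in $F$. Its candidate residuals are $c_k+Cu$ with $u$ supported on $F$. For $u\ne0$, Proposition D.1 gives

$$\|c_k+Cu\|_1\ge\|c_k\|_1-\|(Cu)_{R_k}\|_1+\|(Cu)_{Z_k}\|_1>\|c_k\|_1.$$

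The linear program for $k$ therefore returns the residual $c_k$, which is certified. After $d$ rounds the output is $A$. □
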